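\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Normality Preserving Borel Automorphisms]{A Short Proof of
Parthasarathy's Theorems on Normality Preserving Borel Automorphisms
of $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a Borel automorphism of $\R^n$, and let ``gaussian'' mean
nonsingular gaussian. We give short, self-contained proofs of two
theorems of K. R. Parthasarathy. (1) If $n+1$ gaussian measures with a
common covariance matrix and affinely independent means have gaussian
images under $T$, then $T$ is affine almost everywhere. (2) Let
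$u_1,\ldots,u_n$ be a basis of unit vectors and let
$\varepsilon_j>-1$, $\varepsilon_j\neq0$. Then $T$ preserves $N(0,I)$
and takes each $N(0,I+\varepsilon_ju_ju_j')$ to a gaussian measure if
and only if, modulo null sets, it is pieced together from maps $VsU$
that agree up to sign on each $u_j$ and carry the pieces onto a
partition of $\R^n$. Here $U,V$ are fixed orthogonal matrices and $s$
is a diagonal matrix of signs. The original proof evaluates a moment
generating function and applies the theory of analytic functions to
it. We use only its interval of convergence, a mean and a variance.
\vskip0.1in
\noindent{\it AMS Subject Classification}\quad 62E10
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

The question of which measurable maps take gaussian measures to
gaussian measures was studied by Basu and Khatri \cite{bk}, Ghosh
\cite{gh} and Mase \cite{ma}. Bijective bimeasurable maps were treated
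by Nabeya and Kariya \cite{nk} and, in the plane, by Khatri and
Mukerjee \cite{km}. Parthasarathy \cite{pa} sharpened the results of
\cite{nk} by showing that $n+1$ suitable gaussian measures already
determine the form of such a map on $\R^n$. If the measures differ in
their means the map is affine \cite[Theorem 3.1]{pa}. If they differ
by rank one changes of covariance it is, after normalization,
piecewise orthogonal \cite[Theorem 4.4]{pa}. Related questions arise
in the identification of latent variable models. There Buchholz et
al.\ \cite{bu} prove a linearity theorem from quadratic log-likelihood
ratios, but they assume that the map is differentiable.
\vskip0.1in
The only earlier proof of the two theorems that we know is that of
\cite{pa}. It evaluates the integrals of powers of the likelihood
ratio of two general gaussian measures, and arrives at an identity
between a rational function and the exponential of another rational
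function. An argument with analytic functions, quoted from
\cite[Lemma 2.2]{nk}, then extracts a characteristic polynomial and
further invariants. The second theorem also uses the uniqueness of
Laplace transforms and polar decompositions.
\vskip0.1in
Our point is that these integrals need not be evaluated: it is enough
to know when they are finite. The computation and the function theory
are thereby replaced by the few lines of Lemma \ref{lem:poly}. A
linear change of variables and the Gram--Schmidt process take the
place of the Laplace transforms and polar decompositions. We obtain
both theorems in full, with their versions for a general reference
measure. The wording of the second theorem in \cite{pa} needs some
small corrections, which Remark \ref{rem:wording} explains by examples.
\vskip0.1in
Several ideas are taken over from earlier work. The invariance of the
likelihood ratio and the use of its powers come from \cite{nk}, as
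presented in \cite{pa}. The sets $E_s$ in Section 4, and the use of a
polynomial that vanishes on one of them, come from \cite{pa}. The
statement of Lemma \ref{lem:poly} belongs to the classical theory of
quadratic forms in normal variables; see \cite{mp}, and \cite{zh} for
a simple proof of the general chi-square criterion. None of the
results cited here is used in our proofs.
\vskip0.1in
Vectors are columns, a prime denotes transposition and $|x|$ is the
Euclidean norm. As in \cite{pa}, a {\it gaussian} measure
$N(\theta,\Sigma)$ has a positive definite covariance matrix. We write
$\gamma=N(0,I)$. Null sets are those of Lebesgue measure, or
equivalently of $\gamma$. A {\it Borel automorphism} is a bijection
$T$ of $\R^n$ that is Borel measurable in both directions, and
$\mu T^{-1}$ is the image of the measure $\mu$ under $T$. Let $D_n$ be
the set of matrices $s=\operatorname{diag}(s_1,\ldots,s_n)$ with
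$s_j=\pm1$. A {\it Lebesgue partition} is a finite family of Borel sets
that partitions $\R^n$ modulo null sets.
\vskip0.1in
If $N(\theta_0,\Sigma_0)T^{-1}=N(\varphi_0,\Psi_0)$, then the Borel
automorphism
\begin{equation}\label{eq:normalize}
T_0(x)=\Psi_0^{-1/2}\bigl(T(\theta_0+\Sigma_0^{1/2}x)-\varphi_0\bigr)
\end{equation}
preserves $\gamma$. Moreover $N(\theta,\Sigma)$ has a gaussian image
under $T$ exactly when
$N\bigl(\Sigma_0^{-1/2}(\theta-\theta_0),
\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}\bigr)$ has one under $T_0$. We may
therefore work with automorphisms that preserve $\gamma$.

\section{Borel automorphisms and a pair of gaussian measures}

Let $T$ be a Borel automorphism preserving $\gamma$, and let $\mu,\nu$
be probability measures with densities $f,g$ with respect to $\gamma$.
Then
\begin{equation}\label{eq:transport}
\mu T^{-1}=\nu\quad\Longleftrightarrow\quad g(T(x))=f(x)\ \text{ a.e.}
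\end{equation}
Indeed, every Borel set is $T(B)$ for a Borel set $B$, and
$\mu T^{-1}(T(B))=\int_Bf\,d\gamma$ while
$\nu(T(B))=\int_Bg\circ T\,d\gamma$.

If $\nu$ is gaussian, then $\log g$ is a polynomial of degree at most
two. In particular, for a unit vector $u$, a real number $a$ and
$\varepsilon>-1$,
\begin{align}
\log\frac{dN(au,I)}{d\gamma}(x)&=a\,u'x-\frac{a^2}{2},
\label{eq:mean}\\
\log\frac{dN(0,I+\varepsilon uu')}{d\gamma}(x)
&=\frac{\varepsilon}{2(1+\varepsilon)}(u'x)^2
-\frac12\log(1+\varepsilon).\label{eq:cov}
\end{align}

\begin{lemma}\label{lem:poly}
Let $q$ be a real polynomial of degree at most two on $\R^n$, let $Y$
have law $\gamma$, and let $Z$ be a standard normal variable. If
$k\in\{1,2\}$ and $q(Y)$ has the same law as $Z^k$, then
$q(y)=(v'y)^k$ for some unit vector $v$.
\end{lemma}

\begin{proof}
Write $q(y)=y'Qy+b'y+c$, where $Q$ is symmetric with eigenvalues
$\lambda_1,\ldots,\lambda_n$. In an orthonormal eigenbasis of $Q$,
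the expectation $\E e^{tq(Y)}$ is a positive constant times a product
of integrals $\int_{\R}e^{(t\lambda_i-1/2)r^2+tb_ir}\,dr$. Hence, for
real $t$,
\begin{equation}\label{eq:finite}
\E e^{tq(Y)}<\infty\quad\Longleftrightarrow\quad
t\lambda_i<\tfrac12\ \text{ for all } i.
\end{equation}

Let $k=1$. Since $\E e^{tZ}$ is finite for all real $t$,
\eqref{eq:finite} gives $Q=0$. Comparing means and variances gives
$c=0$ and $|b|=1$.

Let $k=2$. Then $q\geq0$ a.e., and so everywhere. Thus
$c=q(0)\geq0$ and every $\lambda_i\geq0$. Since $\E e^{Z^2/2}=\infty$,
\eqref{eq:finite} shows that some eigenvalue is at least $1$. But
\[
\lambda_1+\cdots+\lambda_n+c=\E q(Y)=\E Z^2=1.
\]
So that eigenvalue equals $1$ and all the other terms vanish. In other
words, $Q=vv'$ for a unit vector $v$, and $c=0$. Now $q$ has a minimum
at $0$, whence $b=0$.
\end{proof}

\begin{proposition}\label{prop:pair}
Let $T$ be a Borel automorphism preserving $\gamma$ and let $u$ be a
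unit vector.
\begin{enumerate}
\item If $a\neq0$ and $N(au,I)T^{-1}$ is gaussian, then
$v'T(x)=u'x$ a.e.\ for some unit vector $v$.
\item If $\varepsilon>-1$, $\varepsilon\neq0$ and
$N(0,I+\varepsilon uu')T^{-1}$ is gaussian, then
$(v'T(x))^2=(u'x)^2$ a.e.\ for some unit vector $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $k=1$ in case (1) and $k=2$ in case (2). Take logarithms in
\eqref{eq:transport} and solve \eqref{eq:mean} or \eqref{eq:cov} for
$(u'x)^k$. This gives $(u'x)^k=q(T(x))$ a.e., with $q$ a polynomial of
degree at most two. If $X$ has law $\gamma$, so does $Y=T(X)$, and
$Z=u'X$ is standard normal. Lemma \ref{lem:poly} applies.
\end{proof}

\section{The first characterization: varying the mean}

The following is Theorem 3.1 of \cite{pa} together with its
Corollary 3.2.

\begin{theorem}\label{thm:mean}
Let $T$ be a Borel automorphism of $\R^n$, let $\Sigma$ be positive
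definite, and let $\theta_1-\theta_0,\ldots,\theta_n-\theta_0$ be a
basis of $\R^n$. If $N(\theta_j,\Sigma)T^{-1}$ is gaussian for
$0\leq j\leq n$, then $T$ agrees a.e.\ with an invertible affine map.
\end{theorem}

\begin{proof}
By \eqref{eq:normalize} we may assume that $\theta_0=0$, $\Sigma=I$
and $T$ preserves $\gamma$. Put $u_j=\theta_j/|\theta_j|$ for
$1\leq j\leq n$. Proposition \ref{prop:pair}(1) gives vectors $v_j$
with $v_j'T(x)=u_j'x$ a.e. If $A$ and $C$ are the matrices with rows
$u_j'$ and $v_j'$, then $A$ is invertible and $CT(x)=Ax$ a.e. The range
of $C$ is thus not null, so $C$ is invertible and $T(x)=C^{-1}Ax$ a.e.
\end{proof}

\section{The second characterization: varying the covariance}

We turn to Theorem 4.4 of \cite{pa}.

\begin{theorem}\label{thm:cov}
Let $u_1,\ldots,u_n$ be a basis of unit vectors, and let
$\Sigma_j=I+\varepsilon_ju_ju_j'$ with $\varepsilon_j>-1$,
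$\varepsilon_j\neq0$. For a Borel automorphism $T$ of $\R^n$ the
following are equivalent.
\begin{enumerate}
\item[(A)] $T$ preserves $\gamma$, and $N(0,\Sigma_j)T^{-1}$ is
gaussian for $1\leq j\leq n$.
\item[(B)] There are orthogonal matrices $U,V$, a Lebesgue partition
$\{E_s:s\in D_n\}$ and a basis of unit vectors $v_1,\ldots,v_n$ such
that
\begin{enumerate}
\item[(i)] $T(x)=\sum_{s\in D_n}1_{E_s}(x)\,VsUx$ a.e.;
\item[(ii)] $\{VsU(E_s):s\in D_n\}$ is a Lebesgue partition;
\item[(iii)] $VsUu_j=\pm v_j$ for all $j$ whenever $E_s$ is not null.
\end{enumerate}
\end{enumerate}
If {\rm(B)} holds, then
$N(0,\Sigma_j)T^{-1}=N(0,I+\varepsilon_jv_jv_j')$ for every $j$.
\end{theorem}

For orthogonal $L$ we have
$L\Sigma_jL^{-1}=I+\varepsilon_j(Lu_j)(Lu_j)'$. So a basis satisfying
(iii) exists exactly when each $VsU\Sigma_j(VsU)^{-1}$ is the same for
all $s$ with $E_s$ not null. This is the form that the condition takes
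in the abstract of \cite{pa}.

\begin{proof}
Assume (A). Proposition \ref{prop:pair}(2) gives unit vectors $v_j$
with $(v_j'T(x))^2=(u_j'x)^2$ a.e. Hence the disjoint Borel sets
\[
E_s=\{x: v_j'T(x)=s_ju_j'x\neq0\ \text{ for all } j\},\qquad s\in D_n,
\]
form a Lebesgue partition. Let $A$ and $C$ have rows $u_j'$ and $v_j'$,
so that $CT(x)=sAx$ on $E_s$.

Fix any $s$ for which $E_s$ is not null. The range of $C$ contains
$sA(E_s)$, so $C$ is invertible and the $v_j$ form a basis. On $E_s$
the map $T$ equals $L=C^{-1}sA$. For every Borel set $B\subset E_s$ we
have $\gamma(B)=\gamma(T(B))=\gamma(L(B))$, that is,
\[
\int_Be^{-|x|^2/2}\,dx=|\det L|\int_Be^{-|Lx|^2/2}\,dx.
\]
Thus the polynomial $|Lx|^2-|x|^2-2\log|\det L|$ vanishes a.e.\ on
$E_s$. Since the zero set of a nonzero polynomial is null, it vanishes
identically, and so $L$ is orthogonal. The $j$th row of $CL=sA$ now
gives
\begin{equation}\label{eq:signs}
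Lu_j=s_jv_j,\qquad 1\leq j\leq n.
\end{equation}

Let $(\hat u_j)$ and $(\hat v_j)$ be the Gram--Schmidt
orthonormalizations of $(u_j)$ and $(v_j)$. Thus $\hat u_j$ is the
normalized component of $u_j$ orthogonal to $u_1,\ldots,u_{j-1}$, and
likewise for $\hat v_j$. As $L$ is orthogonal, \eqref{eq:signs} implies
$L\hat u_j=s_j\hat v_j$. This says that $L=VsU$, where $U$ has rows
$\hat u_j'$ and $V$ has columns $\hat v_j$. These orthogonal matrices
do not depend on $s$, so (i) and (iii) hold. The sets $T(E_s)$ form a
Lebesgue partition, because $T$ is an automorphism preserving $\gamma$.
For each $s$ the sets $T(E_s)$ and $VsU(E_s)$ are equal or both null.
This proves (ii).

Conversely, assume (B) and put $L_s=VsU$. By (i), the orthogonal
invariance of $\gamma$, and (ii), every Borel set $B$ satisfies
\[
\gamma(T^{-1}(B))=\sum_s\gamma(E_s\cap L_s^{-1}(B))
=\sum_s\gamma(L_s(E_s)\cap B)=\gamma(B).
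\]
By (i) and (iii), $(v_j'T(x))^2=(u_j'x)^2$ a.e. Hence
\eqref{eq:transport} and \eqref{eq:cov} give
$N(0,\Sigma_j)T^{-1}=N(0,I+\varepsilon_jv_jv_j')$.
\end{proof}

\begin{corollary}\label{cor:cov}
Let $T$ be a Borel automorphism of $\R^n$ and let $\theta\in\R^n$. Let
$\Sigma_0,\ldots,\Sigma_n$ be positive definite, and suppose that the
matrices $\Sigma_j-\Sigma_0$, $1\leq j\leq n$, have rank one and that
their ranges span $\R^n$. Then $N(\theta,\Sigma_j)T^{-1}$ is gaussian
for $0\leq j\leq n$ if and only if
\[
T(x)=\varphi_0+\Psi_0^{1/2}\,T_0\bigl(\Sigma_0^{-1/2}(x-\theta)\bigr),
\]
where $\varphi_0\in\R^n$, $\Psi_0$ is positive definite, and $T_0$ is
a Borel automorphism satisfying {\rm(B)} for the matrices
$\Sigma_0^{-1/2}\Sigma_j\Sigma_0^{-1/2}$. All the images then have
mean $\varphi_0$, and the image for $j=0$ has covariance $\Psi_0$.
\end{corollary}

\begin{proof}
The hypotheses give
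$\Sigma_0^{-1/2}\Sigma_j\Sigma_0^{-1/2}=I+\varepsilon_ju_ju_j'$ with
$\varepsilon_j$ and $u_j$ as in Theorem \ref{thm:cov}. Apply that
theorem to the map \eqref{eq:normalize} with $\theta_0=\theta$.
\end{proof}

\begin{remark}\label{rem:wording}
Our statements differ from the wording in \cite{pa} at four points.
Each change is necessary.
\vskip0.05in
(a) The condition $\varepsilon_j\neq0$ is assumed in
\cite[Lemma 4.2]{pa} but is not repeated in the theorem there. If $n=2$
and $\varepsilon_1=\varepsilon_2=0$, the map that rotates $x$ through
the angle $|x|$ satisfies (A). Yet it agrees with any orthogonal map
only on a null set.
\vskip0.05in
(b) Condition (iii) appears in \cite[Theorem 4.4]{pa} without the sign
$\pm$. For $n=1$, the map equal to $x$ on $[-1,1]$ and to $-x$
elsewhere satisfies (A), and both signs occur.
\vskip0.05in
(c) Condition (iii) must be a hypothesis of the converse. It is so
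treated in the abstract and the proof in \cite{pa}, but Theorem 4.4
there lists it as a consequence and Corollary 4.5 omits it. In the
plane, let $T(x)=x$ for $|x|\leq1$ and $T(x)=(x_1,-x_2)'$ otherwise.
Then (i) and (ii) hold with $U=V=I$. For $u=(1,1)'/\sqrt2$, the
identity $(v'T(x))^2=(u'x)^2$ a.e.\ would force both $v=\pm u$ and
$v=\pm(1,-1)'/\sqrt2$. By Proposition \ref{prop:pair}(2),
$N(0,I+uu')T^{-1}$ is not gaussian.
\vskip0.05in
(d) The abstract of \cite{pa} assumes only that $\gamma T^{-1}$ is
gaussian. Under that hypothesis the outer affine map of Corollary
\ref{cor:cov} is needed, as $T(x)=2x$ shows.
\end{remark}

\end{document}
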